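# Geometric Collaborative Filtering: Dimensions Add in Data and Multiply in Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric collaborative filtering treats a user as a distribution over item embeddings and compares users by the Wasserstein distance. Its existing generalization bound does not say whether the taste of an individual user is recovered, or at what cost. We answer both questions. Suppose the items have dimension $d\ge3$ and the population has local dimension $k$ around a new user, with nothing assumed about anyone else. Alone, this user needs on the order of $\varepsilon^{-d}$ clicks to be learned to accuracy $\varepsilon$. We show that with collaboration about $\varepsilon^{-2}$ clicks per user suffice, and that the optimal total number of training clicks is $\varepsilon^{-(k+d)}$ up to logarithms. We then give a polynomial-time algorithm that uses $\varepsilon^{-O(kd)}$ users, and prove that an exponent of order $kd$ is necessary for efficient statistical query algorithms.

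## 1 Introduction

A recommender system sees a few clicks from each user and must infer what else that user would like. Latent models such as MultiVAE [1] do so by reconstructing the click history, and their characteristic failure is to overfit towards the identity [2]. SinkhornCF [3] and the GeoCF method of Husain and Monteil [4] bring in item metadata by measuring reconstruction with optimal transport.

Husain and Monteil ask whether metadata can yield a generalization guarantee. They give a bound with a term $n^{-1/d^*}$, where $d^*$ is the intrinsic dimension of the users in the sense of Weed and Bach [5]. That bound also contains an approximation term which is not shown to vanish. Moreover, their error compares the population with its reconstruction, so it is zero for the map that returns its input. A more basic question therefore remains: *how much data and computation does it take for item geometry to reveal the taste of an individual user?*

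The difficulty is that similar users cannot be recognized from two histories alone. With far fewer than $\varepsilon^{-d/2}$ clicks each, two users with the same taste can be indistinguishable from two users whose tastes are $\varepsilon$ apart. We show that about $\varepsilon^{-2}$ clicks each are nevertheless enough. The price is paid in the number of users. It depends on the sum of the user and item dimensions when computation is free, and on their product for efficient statistical query methods.

We make three contributions:

- **An optimal latent method.** An autoencoder without tuning parameters nearly matches an oracle that is told who the similar users are. It needs no low rank, clusters, separation or densities.
- **A polynomial-time method.** A semidefinite program learns user similarities with essentially the same number of clicks per user.
- **Lower bounds.** The exponent $k+d$ is optimal for all algorithms. An exponent of order $kd$ is necessary for efficient statistical query algorithms, even when every user clicks honestly.

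## 2 Preliminaries on Collaborative Filtering

We first fix the model, and then recall the closest earlier work and the tools we use.

**Collaborative Filtering.** Metadata embeds the items in $\mathcal X=[0,1]^d$ with the $\ell_\infty$ distance, where $d\ge3$ throughout. A *taste* is an element of $\Delta(\mathcal X)$, the set of probability measures on $\mathcal X$. A *population* $P$ is a distribution over tastes.

Training users $u=1,\dots,n$ have independent tastes $\mu_u\sim P$. We observe only their histories $X_u$, each made of $m$ independent clicks from $\mu_u$. A new user has taste $\theta$ and an independent history $X_0\sim\theta^{\otimes m}$. We write $p_u$ for the empirical measure of $X_u$.

Kleinberg and Sandler [6] gave guarantees for recommendation under finite mixture models. The closest nonparametric result is due to Yu [7], who studies Hölder-smooth ratings with observed item covariates. Her method matches an oracle that knows the user covariates when the rating matrix is moderately proportioned. With more users, it saturates at the accuracy to which two users can be compared from their own data. Our algorithms pass the corresponding barrier in the click model.

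**Learning from Untrusted Data.** Serving a user who resembles only an $\alpha$ fraction of the population is a form of list-decodable learning [8]. For Gaussian means, the optimal error $\sqrt{\log(1/\alpha)}$ is attained in quasi-polynomial time by higher-moment methods [9, 10], and statistical query algorithms need super-polynomial resources [11]. For regression from batches, the algorithms of [12, 13] run in polynomial time with batches of size $\alpha^{-\Omega(1)}$. The work on discrete distributions from untrusted batches [14, 15, 16] concerns a minority of corrupted users. We obtain polynomial time with batches logarithmic in $1/\alpha$, for every fixed item dimension.

**Optimal Transport.** Writing $\mu f=\int f\,d\mu$, the Wasserstein distance is
$$W(\mu,\nu)=\max\{\mu f-\nu f:\ f\text{ is 1-Lipschitz},\ f(0)=0\}.$$
The distance from a click to a slate of items is 1-Lipschitz. Hence a slate that minimizes the expected distance under $\hat\theta$ is within $2W(\hat\theta,\theta)$ of optimal under $\theta$.

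**Statistical Queries.** A statistical query (SQ) algorithm [17] sees $X_0$ in full. It accesses the population through adaptively chosen functions $\varphi:\mathcal X^m\to[-1,1]$. For each one it receives the mean of $\varphi$ over training histories, up to an arbitrary error of at most $\tau$. A tolerance $\tau$ corresponds to averaging over about $\tau^{-2}$ users. Training with approximate gradients of a per-user loss is the standard example.

Constants $c,C>0$ depend only on $d$, and also on $k$ where $k$ appears.

## 3 Generalization for Individual Users

We measure the error against the taste that generated the clicks.

**Definition 3.1 (Individual Generalization Error).** The error of an algorithm with output $\hat\theta=\hat\theta(X_0,\dots,X_n)\in\Delta(\mathcal X)$ is $\mathcal E(P,\theta)=\mathbb E\,W(\hat\theta,\theta)$.

Under this definition the identity suffers the curse of dimensionality.

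**Proposition 3.2.** *Every algorithm that uses only $X_0$, including the identity $\hat\theta=p_0$, has error at least $c\,m^{-1/d}$ for some $\theta$.*

The proof is in Appendix A.5. To do better, the new user must have neighbours.

**Definition 3.3 (Local Dimension).** The pair $(P,\theta)$ has *local dimension at most $k$* if
$$P\{\mu:W(\mu,\theta)\le r\}\ge r^k\qquad\text{for all }0<r\le\tfrac12 .$$
An algorithm is *$\varepsilon$-accurate* if $\mathcal E(P,\theta)\le\varepsilon$ for all such pairs.

If $P$ has upper Wasserstein dimension less than $k$, this inequality holds for $P$-almost every $\theta$ at all small radii (Appendix A.4). Each of our upper bounds uses it at just one small radius.

**Theorem 3.4.** *Fix $d\ge3$ and $k\ge1$. Let $\varepsilon$ be sufficiently small, and let $\varepsilon^{-2}\log^2(1/\varepsilon)\le m\le\varepsilon^{-5/2}$.*

1. *The least number $n^*$ of training users for which an $\varepsilon$-accurate algorithm exists satisfies*
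$$c\,\varepsilon^{-(k+d)}\le n^*m\le C\,\varepsilon^{-(k+d)}\log^k(1/\varepsilon).$$
2. *There is an $\varepsilon$-accurate algorithm that uses $n\le\varepsilon^{-50kd}$ users and runs in time polynomial in $n$.*
3. *If $d\ge6$, every $\varepsilon$-accurate SQ algorithm makes more than $2^{\varepsilon^{-1/5}}$ queries or requires tolerance $\tau<\varepsilon^{k(d-5)/100}$.*

*Proof sketch (details in the Appendix).* We decompose $W$ over dyadic grids. For part 1, we run an autoencoder on each grid and track the prior mass of the code nearest to $\theta$. Whenever a neighbour is poorly reconstructed, this mass grows by a large factor, and it can never exceed one.

For part 2, the grid of mesh $2^{-j}$ has about $2^{jd}$ points but carries weight only $2^{-j}$ in $W$. We can therefore afford to lose a factor $2^{j/2}$ on it. If the neighbours have mass $\alpha$, moments of degree $O(\log(1/\alpha)/j)$ achieve this, and their number is $\alpha^{-O(d)}$ on every grid.

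For part 3, we add honest users who each like only a few items. Their tastes cancel exactly all low-order correlations that would reveal $\theta$. ∎

The history length is nearly the shortest possible. An order of $\varepsilon^{-2}$ clicks is needed even to choose between two known tastes on two items.

## 4 Two algorithms: using geometry to find the neighbours

Both algorithms build a codebook with candidate tastes for each training user. The new user is assigned a codeword by the classical minimum-distance rule [18], stated in Lemma A.2.

In this section the histories need only be independent. An *$r$-neighbour* is a training user whose clicks are i.i.d. from a fixed taste within distance $r$ of $\theta$. All other training histories may have arbitrary laws.

**Discretizing the items.** Let $\Gamma_j=(2^{-j}\mathbb Z\cap[0,1])^d$ and $D_j=|\Gamma_j|$. Define the interpolation weights $B_j(x)\in\Delta(\Gamma_j)$ by
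$$B_j(x)_a=\prod_{l=1}^d\bigl(1-2^j|x_l-a_l|\bigr)_+ ,$$
and put $B_j\mu=\int B_j\,d\mu$. Each algorithm computes vectors $y_{u,j}\in\Delta(\Gamma_j)$ for $j\le J$. A linear program merges them into the codeword
$$\nu_u\in\operatorname*{argmin}_{\nu\in\Delta(\Gamma_J)}\ \sum_{j=1}^J2^{-j}\|B_j\nu-y_{u,j}\|_1. \tag{1}$$

**Learning the encoder.** Let $\mathcal F=-\mathcal F$ be a class of functions into $[-1,1]$ for which $d_{\mathcal F}(\mu,\nu)=\max_{f\in\mathcal F}(\mu f-\nu f)$ is attained. Let $\mathcal Z$ be a finite latent space with decoder $z\mapsto\omega_z\in\Delta(\mathcal X)$.

We replace the reconstruction loss by a contest between codes. Choose $f_{zz'}=-f_{z'z}$ attaining $d_{\mathcal F}(\omega_z,\omega_{z'})$, with $f_{zz}=0$, and set
$$a_u(z,z')=p_uf_{zz'}-\tfrac12(\omega_z+\omega_{z'})f_{zz'}.$$
This antisymmetric score measures how much the clicks of $u$ favour $z$ over $z'$. Given a prior $\gamma_u$ and $\lambda>0$, the encoder is the distribution solving
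$$q_u(z)\propto\gamma_u(z)\exp\Bigl(\lambda\sum_{z'}q_u(z')\,a_u(z,z')\Bigr). \tag{2}$$
Posteriors built from robust tests appear in [19], and (2) is a regularized equilibrium of the kind used in [20].

**Learning the prior.** GeoCF penalizes the distance between the prior and the aggregated encoder. We instead make the prior a running average of encoders, starting from the uniform $\gamma_1$:
$$\gamma_{u+1}=(1-\alpha)\gamma_u+\alpha q_u. \tag{3}$$
With Bayes posteriors in place of $q_u$, this is the Soft-Bayes update [21], and our potential argument follows the analysis of specialists [22]. The additional point is an exact cancellation. The amount by which (2) can overfit a history is controlled by $\mathrm{KL}(q_u\|\gamma_u)$, and the same term appears with the opposite sign in the growth of the prior.

We run (2) and (3) on each grid, with a net of $\Delta(\Gamma_j)$ as the decoder, and take $y_{u,j}=\sum_zq_u(z)\omega_z$. Pooling the codewords over a dyadic range of $\alpha$ gives the following.

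**Theorem 4.1.** *There is an algorithm, depending only on $n,m,d$, with the following property. For every $\theta$ and $r\ge0$, if $N\ge1$ training users are $r$-neighbours, then*
$$\mathbb E\,W(\hat\theta,\theta)\le C\Bigl(r\log(2nm)+(Nm)^{-1/d}+\sqrt{\log(2n)/m}\Bigr).$$

Up to the logarithm, the first two terms are the usual error bound for an oracle that pools the clicks of the true neighbours. The third is the cost of not knowing who they are, and its exponent does not depend on $d$. The underlying Proposition A.3 holds for any finite decoder and any critic class, so it also covers MMD and arbitrary compact item metrics.

**Learning the similarities.** The nets above are exponentially large. For an efficient method, fix a grid, write $Y_u=B_jp_u$, and let $V_{uu'}=(Y_u-Y_{u'})^{\otimes t}$, viewed as a vector. Over $w\in[0,1]^{n\times n}$ and diagonal matrices $\Lambda$, solve
$$\min\ \operatorname{tr}\Lambda+\kappa\sum_{u,u'}(1-w_{uu'})\qquad\text{subject to}\qquad\sum_{u,u'}w_{uu'}V_{uu'}V_{uu'}^\top\preceq\Lambda. \tag{4}$$
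Then take the neighbourhood average
$$y_{u,j}=\frac{\sum_{u'}w_{uu'}Y_{u'}}{\sum_{u'}w_{uu'}}, \tag{5}$$
or $y_{u,j}=Y_u$ if the denominator vanishes.

Filtering differences of pairs is due to [10], and moment certificates for batches in $\ell_1$ appear in [15]. Here a single program and a plain average suffice. Polynomial time comes from lowering the degree $t$ as the grid is refined.

**Theorem 4.2.** *Let $0<\alpha\le\varepsilon\le\frac12$ and $n\ge\alpha^{-33d}$. There is an algorithm that, given $\alpha$ and $\varepsilon$, runs in time polynomial in $n$ and $m$ and has the following property. If at least $\alpha n$ training users are $\varepsilon^{3/2}$-neighbours, then*
$$\mathbb E\,W(\hat\theta,\theta)\le C\bigl(\varepsilon+\sqrt{\log(n)/m}\bigr).$$

## 5 Conclusion

Collaboration reduces the clicks needed from a user from $\varepsilon^{-d}$ to about $\varepsilon^{-2}$. The data needed for this has exponent $k+d$, while the cost for efficient SQ methods has exponent at least of order $kd$. A polynomial-time algorithm attains an exponent of that order.

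The computational lower bound is for SQ algorithms, and we do not claim that (4) can be implemented by statistical queries. It concerns a guarantee for every user with enough neighbours; the error averaged over a low-dimensional population may be easier to control. The numerical constants in the exponents are not optimized, so the proved gap appears only for large $k$ and $d$. We have not evaluated the algorithms experimentally.

## A Appendix

### A.1 Grids and selection

The two lemmas in this subsection are versions of standard facts [5, 18].

**Lemma A.1.** *For all tastes, $\|B_j\mu-B_j\theta\|_1\le2d\,2^jW(\mu,\theta)$. The codeword (1) satisfies*
$$W(\nu_u,\theta)\le2^{1-J}+4\sum_{j=1}^J2^{-j}\|y_{u,j}-B_j\theta\|_1 .$$

*Proof.* In one dimension the weights are $2^{j+1}$-Lipschitz in $\ell_1$. The $\ell_1$ distance between product measures is at most the sum over the factors, so $B_j$ is $2d\,2^j$-Lipschitz. The first claim follows by integration.

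Let $f$ be 1-Lipschitz with $f(0)=0$. Put $f_0=0$ and $f_j=\langle f|_{\Gamma_j},B_j(\cdot)\rangle$ for $j\ge1$, so that $|f-f_j|\le2^{-j}$ for all $j\ge0$. The function $f_j-f_{j-1}$ is multilinear on each cell of $\Gamma_j$. It therefore equals $\langle(f-f_{j-1})|_{\Gamma_j},B_j(\cdot)\rangle$. Telescoping gives
$$W(\nu_u,\theta)\le2^{1-J}+2\sum_{j=1}^J2^{-j}\|B_j\nu_u-B_j\theta\|_1.$$
For the same reason, $B_j(B_J\theta)=B_j\theta$ when $j\le J$. Using $B_J\theta$ as a competitor in (1), the triangle inequality bounds the last sum by $2\sum_j2^{-j}\|y_{u,j}-B_j\theta\|_1$. ∎

**Lemma A.2.** *Let $\nu_1,\dots,\nu_K$ be codewords independent of $X_0$. For each pair, choose a 1-Lipschitz function that vanishes at $0$ and attains their Wasserstein distance. Let $\hat\theta$ be a codeword minimizing $\max_f|\nu_if-p_0f|$, where $f$ ranges over these functions. Then*
$$\mathbb E\,W(\hat\theta,\theta)\le3\,\mathbb E\min_iW(\nu_i,\theta)+2\sqrt{2\log(2K^2)/m}.$$

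*Proof.* Write $|\cdot|$ for the seminorm defined by the chosen functions, and let $\nu$ be the codeword nearest to $\theta$. Then
$$W(\hat\theta,\nu)=|\hat\theta-\nu|\le2|\nu-p_0|\le2W(\nu,\theta)+2|\theta-p_0|.$$
The functions are bounded by one, so Hoeffding's maximal inequality gives $\mathbb E|\theta-p_0|\le\sqrt{2\log(2K^2)/m}$. The triangle inequality concludes. ∎

### A.2 Proof of the oracle inequality

**Proposition A.3.** *Let $0<\alpha\le\frac12$, and let the histories be independent. Suppose that a set $G$ of at least $\alpha n$ users have i.i.d. clicks from tastes with $d_{\mathcal F}(\mu_u,\omega_{z^*})\le\rho$, for some $z^*\in\mathcal Z$. Put*
$$H=\frac{\log|\mathcal Z|}{\alpha n}+\log\frac1\alpha+2,\qquad\lambda=\sqrt{2mH},\qquad e_u=\sum_zq_u(z)\,d_{\mathcal F}(\omega_z,\omega_{z^*}).$$
*Then (2) has a unique solution, and*
$$\frac1{|G|}\sum_{u\in G}\mathbb Ee_u\le2\rho+\sqrt{8H/m}.$$

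*Proof.* A solution exists by Brouwer's theorem, and it is strictly positive. If $q$ and $q'$ are solutions, antisymmetry gives
$$\sum_z(q(z)-q'(z))\log\frac{q(z)}{q'(z)}=\lambda(q-q')^\top a_u(q-q')=0,$$
so $q=q'$.

Take logarithms in (2) and average under $q_u$. Since $q_u^\top a_uq_u=0$, the logarithm of the normalizing constant is $-\mathrm{KL}(q_u\|\gamma_u)$. Hence
$$\log\frac{q_u(z^*)}{\gamma_u(z^*)}=\lambda\sum_zq_u(z)\,a_u(z^*,z)+\mathrm{KL}(q_u\|\gamma_u). \tag{6}$$

Let $u\in G$ and $\xi(z)=(\mu_u-p_u)f_{z^*z}$. Then
$$a_u(z^*,z)=\tfrac12d_{\mathcal F}(\omega_{z^*},\omega_z)+(p_u-\omega_{z^*})f_{z^*z}\ge\tfrac12d_{\mathcal F}(\omega_{z^*},\omega_z)-\rho-\xi(z).$$
The Donsker–Varadhan inequality gives
$$\lambda\sum_zq_u(z)\xi(z)-\mathrm{KL}(q_u\|\gamma_u)\le\log\sum_z\gamma_u(z)e^{\lambda\xi(z)}.$$
The prior $\gamma_u$ is independent of $X_u$. By Jensen's inequality and Hoeffding's lemma, the right side has expectation at most $\lambda^2/(2m)$. Substituting in (6), the two KL terms cancel:
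$$\mathbb E\log\frac{q_u(z^*)}{\gamma_u(z^*)}\ge\lambda\bigl(\tfrac12\mathbb Ee_u-\rho\bigr)-\frac{\lambda^2}{2m}. \tag{7}$$

In (3), use $\gamma_{u+1}\ge\alpha q_u$ for $u\in G$. For all other users, use $\gamma_{u+1}\ge(1-\alpha)\gamma_u\ge e^{-2\alpha}\gamma_u$. Since $\gamma_{n+1}(z^*)/\gamma_1(z^*)\le|\mathcal Z|$, we obtain
$$\sum_{u\in G}\log\frac{q_u(z^*)}{\gamma_u(z^*)}\le\log|\mathcal Z|+|G|\log\frac1\alpha+2\alpha n\le|G|H.$$
With (7), the average of $\mathbb Ee_u$ is at most $2\rho+\lambda/m+2H/\lambda$, which is the claim. ∎

**Proof of Theorem 4.1.** For each $\alpha=2^i/(2n)$ with integer $0\le i\le\log_2n$, proceed as follows.

Let $J$ be the least positive integer with $2^{Jd}\ge\alpha nm$, and put $\eta_j=2^{(j-J)d/2}$. On grid $j$, take as decoder an $\eta_j$-net of $\Delta(\Gamma_j)$ in $\ell_1$, of size at most $(3/\eta_j)^{D_j}$. Take
$$\mathcal F=\{\langle v,B_j(\cdot)\rangle:\|v\|_\infty\le1\},$$
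so that $d_{\mathcal F}(\mu,\nu)=\|B_j\mu-B_j\nu\|_1$. Run (2) and (3) with $\lambda$ from Proposition A.3, and merge by (1). Finally, apply Lemma A.2 to all the resulting codewords, of which there are at most $2n^2$.

For the analysis, let $G$ be the set of $N$ neighbours, and consider the value of $\alpha$ with $N/4<\alpha n\le N/2$. On grid $j$, choose $\omega_{z^*}$ within $\eta_j$ of $B_j\theta$. By Lemma A.1 we may take $\rho=2d\,2^jr+\eta_j$.

Since $\alpha nm\ge\frac12$, we have $2^{Jd}\le2^{d+1}\alpha nm$, and hence $D_j/(\alpha nm)\le C\eta_j^2$. Proposition A.3 and convexity give
$$\frac1N\sum_{u\in G}\mathbb E\|y_{u,j}-B_j\theta\|_1\le C\Bigl(2^jr+\eta_j\sqrt{\log(3/\eta_j)}+\sqrt{\log(2n)/m}\Bigr).$$
Multiply by $2^{-j}$ and sum over $j$. The first term contributes $CJr\le Cr\log(2nm)$. Because $d\ge3$, the second contributes at most
$$C2^{-J}\sum_{l\ge0}2^{l(1-d/2)}\sqrt{1+l}\le C(Nm)^{-1/d}.$$
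Lemma A.1 now bounds the average of $\mathbb EW(\nu_u,\theta)$ over $G$ as required. Lemma A.2 concludes. ∎

### A.3 Proof of the polynomial-time guarantee

In the next two lemmas, $Y_1,\dots,Y_n$ lie in the probability simplex of $\mathbb R^D$. For $u$ in a set $G$ they are independent, each is an average of $m$ i.i.d. points of the simplex, and $\|\mathbb EY_u-y^*\|_1\le\rho$. Fix an integer $t\ge1$ and assume
$$|G|\ge\alpha n\ge4D^{2t}.$$
Put $s=2\rho+10\sqrt{t/m}$. For tensors, $\|\cdot\|_1$ is the sum of the absolute values of the entries.

**Lemma A.4.** *The tensor $T=\sum_{u,u'\in G}(Y_u-Y_{u'})^{\otimes2t}$ satisfies $\mathbb E\|T\|_1\le2|G|^2s^{2t}$.*

*Proof.* For distinct $u,u'\in G$, write $Y_u-Y_{u'}=b+\bar\xi$. Here $b$ is deterministic with $\|b\|_1\le2\rho$, and $\bar\xi$ is the average of $m$ independent centred vectors $\xi_i$ with $\|\xi_i\|_1\le4$.

In the expansion of $\mathbb E\bar\xi^{\otimes l}$, a term vanishes if some index occurs exactly once. For $l\ge2$, the remaining index sequences use at most $h=\lfloor l/2\rfloor$ distinct values. If $h\le m$, their number is at most
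$$\binom mh h^l\le(em/h)^{l/2}h^l=(emh)^{l/2}.$$
If $h>m$, their number is at most $m^l\le(emh)^{l/2}$ as well. Thus, for $1\le l\le4t$,
$$\|\mathbb E\bar\xi^{\otimes l}\|_1\le(8el/m)^{l/2}\le\bigl(10\sqrt{t/m}\bigr)^l.$$
Expanding in $b$ and $\bar\xi$ gives
$$\|\mathbb E(Y_u-Y_{u'})^{\otimes l}\|_1\le s^l\qquad(l\le4t). \tag{8}$$
In particular, $\|\mathbb ET\|_1\le|G|^2s^{2t}$.

The second moments of the entries of $(Y_u-Y_{u'})^{\otimes2t}$ are distinct entries of the tensor in (8) with $l=4t$. They therefore sum to at most $s^{4t}$. Each ordered pair shares a user with at most $4|G|$ ordered pairs, so the variances of the entries of $T$ sum to at most $4|G|^3s^{4t}$. Cauchy–Schwarz over the $D^{2t}$ entries gives
$$\mathbb E\|T-\mathbb ET\|_1\le2D^t|G|^{3/2}s^{2t}\le|G|^2s^{2t}.\qquad∎$$

**Lemma A.5.** *Let $\kappa=s^{2t}/\alpha^2$. Let $(w,\Lambda)$ be feasible for (4) and within $\alpha\kappa$ of optimal, and let $y_u$ be the averages (5). Then*
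$$\frac1{|G|}\sum_{u\in G}\mathbb E\|y_u-y^*\|_1\le7s\,\alpha^{-3/t}+14\alpha .$$

*Proof.* By Lemma A.4, the event $\|T\|_1\le\alpha\kappa|G|^2$ fails with probability at most $2\alpha$. We work on this event.

Regard $T$ as the matrix $\sum_{u,u'\in G}V_{uu'}V_{uu'}^\top$, and let $\Lambda_G$ be the diagonal matrix of its absolute row sums. Then $T\preceq\Lambda_G$ and $\operatorname{tr}\Lambda_G=\|T\|_1$. Raising $w$ to one on $G\times G$ and adding $\Lambda_G$ to $\Lambda$ preserves feasibility. Comparing with this point, and separately with $(0,0)$, gives
$$\sum_{u,u'\in G}(1-w_{uu'})\le2\alpha|G|^2,\qquad\operatorname{tr}\Lambda\le2\kappa n^2. \tag{9}$$

Define
$$\deg_u=\sum_{u'}w_{uu'},\qquad c_{u'}=\sum_{u\in G}w_{uu'},\qquad R_u=\sum_{u':\,c_{u'}>0}\frac{w_{uu'}^2}{c_{u'}}.$$
By (9), $\deg_u\ge|G|/2$ for all but $4\alpha|G|$ users in $G$. Also $\sum_{u\in G}R_u\le n$, so $R_u\le\alpha^{-2}$ for all but $\alpha|G|$ of them. Call $u\in G$ *regular* if both bounds hold.

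Let $\bar Y$ be the mean of the $Y_u$ over $G$. Fix $v\in[-1,1]^D$ and put $g_u=\langle v,Y_u-\bar Y\rangle$. Testing the constraint in (4) against $v^{\otimes t}$ gives
$$\sum_{u,u'}w_{uu'}(g_u-g_{u'})^{2t}\le\operatorname{tr}\Lambda\le2\kappa n^2.$$
Jensen's inequality gives $\sum_{u\in G}g_u^{2t}\le\|T\|_1/|G|\le\kappa n$. Writing $g_{u'}=(g_{u'}-g_u)+g_u$, we deduce
$$\sum_{u'}c_{u'}g_{u'}^{2t}\le2^{2t-1}(2\kappa n^2+\kappa n^2)\le2^{2t+1}\kappa n^2 .$$
For regular $u$, Jensen's inequality and Cauchy–Schwarz now give
$$\langle v,y_u-\bar Y\rangle^{2t}\le\Bigl(\frac{\sum_{u'}w_{uu'}|g_{u'}|^t}{\deg_u}\Bigr)^2\le\frac{R_u\sum_{u'}c_{u'}g_{u'}^{2t}}{\deg_u^2}\le\frac{8(2s)^{2t}}{\alpha^{6}}.$$
Regularity does not depend on $v$, so $\|y_u-\bar Y\|_1\le6s\alpha^{-3/t}$.

The simplex has diameter at most two, so the irregular users and the failure event add at most $14\alpha$ to the expected average. Finally,
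$$\mathbb E\|\bar Y-y^*\|_1\le\rho+\sqrt{D/(|G|m)}\le s.\qquad∎$$

**Proof of Theorem 4.2.** Put $L=\log_2(1/\alpha)$ and $J=\lceil\log_2(1/\varepsilon)\rceil\le2L$. On grid $j\le J$ use
$$t_j=\lceil6L/j\rceil,\qquad\rho_j=2d\,2^j\varepsilon^{3/2}.$$
Then $\alpha^{-3/t_j}\le2^{j/2}$ and $jt_j\le8L$. Since $D_j\le4^{jd}$, we have $D_j^{t_j}\le\alpha^{-16d}$. Hence $\alpha n\ge\alpha^{1-33d}\ge4D_j^{2t_j}$.

Lemma A.5 therefore applies with $G$ the set of neighbours and $y^*=B_j\theta$. With Lemma A.1 it gives
$$\frac1{|G|}\sum_{u\in G}\mathbb EW(\nu_u,\theta)\le C\varepsilon+C\sum_{j\le J}2^{-j/2}\bigl(2^j\varepsilon^{3/2}+\sqrt{L/m}\bigr)\le C\bigl(\varepsilon+\sqrt{L/m}\bigr).$$
Since $L\le\log_2n$, Lemma A.2 yields the stated error.

The matrices in (4) have order at most $n$. The program is strictly feasible, its optimum has $\operatorname{tr}\Lambda\le\kappa n^2$, and the permitted error $\alpha\kappa$ is at least $m^{-t_j}$. The ellipsoid method therefore solves it in polynomial time. The codewords (1) come from linear programs on $\Gamma_J$. So do the functions in Lemma A.2, which extend to $\mathcal X$ by $x\mapsto\min_{a\in\Gamma_J}(f(a)+\|x-a\|_\infty)$. ∎

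### A.4 Proof of Generalization

**Upper bounds in Theorem 3.4.** Let $\eta=\varepsilon/C_1$ for a large constant $C_1$. We apply Theorems 4.1 and 4.2 conditionally on the tastes. The number of $r$-neighbours is binomial with mean at least $nr^k$. It is therefore at least $nr^k/2$, except with probability at most $e^{-nr^k/8}$.

For part 1, take $r=\eta/\log(1/\varepsilon)$ and $n=\lceil2\eta^{-d}r^{-k}/m\rceil$. Then $nr^k\ge\varepsilon^{-1/2}$, so the exceptional probability is $o(\varepsilon)$. For small $\varepsilon$ we have $\log(2nm)\le2(k+d)\log(1/\varepsilon)$. Theorem 4.1 gives error at most $C\eta+o(\varepsilon)\le\varepsilon$, and $nm$ satisfies the stated bound.

For part 2, take $r=\eta^{3/2}$, $\alpha=r^k/2$ and $n=\lceil\alpha^{-33d}\rceil$. For small $\varepsilon$ we have $m\le n\le\varepsilon^{-50kd}$. Theorem 4.2, with $\eta$ in place of $\varepsilon$, again gives error at most $C\eta+o(\varepsilon)\le\varepsilon$. ∎

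**Relation to the upper Wasserstein dimension.** Suppose this dimension, as defined in [4, 5], is less than $k$ for $P$. Then there is $k'<k$ such that, for all small $\eta$, at most $\eta^{-k'}$ balls of radius $\eta$ cover all but mass $\eta$. Those balls with mass below $(4\eta)^k$ hold total mass at most $4^k\eta^{k-k'}$.

By Borel–Cantelli, almost every $\theta$ lies, for all small dyadic $\eta$, in a ball of radius $\eta$ and mass at least $(4\eta)^k$. This gives the inequality of Definition 3.3 for $r\in[2\eta,4\eta]$, and hence for all small $r$.

### A.5 Collaborative Filtering lower bounds

**The tastes.** For $\delta\le\frac12$, take a grid of spacing $\delta$ with $2\lfloor1/(2\delta)\rfloor$ points per axis, and pair adjacent points along the first axis. Label the points $(i,\sigma)$ with $i\in[D]$ and $\sigma=\pm1$, where $D\ge\frac12(2\delta)^{-d}$.

For $v\in\{\pm1\}^D$, let $\theta_v$ be uniform on $\{(i,v_i):i\in[D]\}$. Let $\bar\theta$ be uniform on all $2D$ points. Then
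$$W(\theta_v,\bar\theta)\le\delta,\qquad W(\theta_v,\theta_{v'})\ge\frac\delta D\,\#\{i:v_i\ne v_i'\}. \tag{10}$$
Throughout, $v$ is uniformly random and the new user has taste $\theta_v$.

Suppose that, given the available information, $F$ coordinates of $v$ remain uniform and independent. Flipping all of them preserves the conditional law of $v$. By (10) and the triangle inequality, the conditional expected error is at least $\delta F/(2D)$.

**Proof of Proposition 3.2.** Take $\delta=\frac12(4m)^{-1/d}$, so that $D\ge2m$. The history $X_0$ reveals at most $m$ coordinates. The error, averaged over $v$, is therefore at least $\delta/4$. ∎

From now on let $\delta=16\varepsilon$ and $\alpha=\delta^k\le\frac18$. By (10), any population with mass at least $\alpha$ at $\theta_v$ and mass at least $\frac12$ at $\bar\theta$ has local dimension at most $k$ at $\theta_v$.

**Lower bound in part 1 of Theorem 3.4.** Give mass $\alpha$ to $\theta_v$ and the rest to $\bar\theta$. Tell the algorithm which users have which taste. The expected number of revealed coordinates is at most $m+\alpha nm$, and $m\le D/4$ for small $\varepsilon$. If $\alpha nm\le D/4$, the error is at least $\delta/4>\varepsilon$. Hence $n^*m>D/(4\alpha)\ge c\,\varepsilon^{-(k+d)}$. ∎

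**Proof of part 3 of Theorem 3.4.** We use the moment-matching approach to SQ lower bounds [11, 23]. The new constraint is that all histories must be i.i.d. given a taste. Users with few favourite items can produce the required correlations, but their repeated clicks could give them away. We remove this effect by mixing over the number of favourites.

*Step 1: a quadrature rule.* Let $M_0=4m^2$. We claim that there are reals $a_M$, indexed by the integers $M_0\le M\le M_0^2$, such that
$$\sum_Ma_M\,\psi(1/M)=\psi(0)\quad\text{whenever }\deg\psi\le m,\qquad A:=\sum_M|a_M|\in[1,2]. \tag{11}$$

The argument is the interpolation from the points $1/M$ used in [24]. Let $\|\cdot\|$ denote the supremum on $[0,1/M_0]$. Markov's polynomial inequality gives $\|\psi'\|\le2m^2M_0\|\psi\|$. Every point of the interval is within $M_0^{-2}$ of a node $1/M$, so
$$\|\psi\|\le\max_M|\psi(1/M)|+\tfrac12\|\psi\|.$$
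Thus $|\psi(0)|\le2\max_M|\psi(1/M)|$. The Hahn–Banach theorem gives the weights with $A\le2$, and $\psi=1$ shows that $A\ge1$.

*Step 2: the population.* Put
$$t=\Bigl\lfloor\frac{\log(1/(8\alpha))}{\log(16m^4)}\Bigr\rfloor,\qquad c_M=-4\alpha A\operatorname{sign}(a_M).$$
A *narrow taste of size $M$* is generated as follows. Draw $i_1,\dots,i_M$ independently and uniformly from $[D]$. Independently, draw $\zeta\in\{\pm1\}^M$ with probability
$$2^{-M}\Bigl(1+c_M\sum_{S\subseteq[M],\ 1\le|S|\le t}\ \prod_{l\in S}\zeta_l\Bigr).$$
This is a probability distribution, since $|c_M|\le8\alpha$ and the sum has at most $M^t\le1/(8\alpha)$ terms. The taste gives mass $1/M$ to each of $M$ slots, where slot $l$ holds the item $(i_l,v_{i_l}\zeta_l)$.

The population $P_v$ gives mass $\alpha$ to $\theta_v$ and mass $\frac34-\alpha$ to $\bar\theta$. For each $M$, it gives mass $|a_M|/(4A)$ to the narrow tastes of size $M$. It has local dimension at most $k$ at $\theta_v$.

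*Step 3: the law of a history.* Let $U_b=\bar\theta^{\otimes b}$. On sequences $(i_l,\sigma_l)_{l\le b}$ define
$$h^b_{v,s}=\sum_{S\subseteq[b],\ |S|=s}\ \prod_{l\in S}\sigma_lv_{i_l}.$$
Then $\theta_v^{\otimes m}=\bigl(1+\sum_{s\ge1}h^m_{v,s}\bigr)U_m$.

The clicks of a narrow user partition $[m]$ according to the slots they use. A given partition $\pi$ with $b$ blocks has probability $\psi_\pi(1/M)$, where
$$\psi_\pi(y)=y^{m-b}\prod_{l=1}^{b-1}(1-ly).$$
Given $\pi$, the items in the $b$ slots have law $\bigl(1+c_M\sum_{s=1}^th^b_{v,s}\bigr)U_b$. The history repeats each item over its block.

Now average over $M$. By (11), the part of this law that depends on $v$ receives the coefficient
$$\sum_M\frac{|a_M|}{4A}\,c_M\,\psi_\pi(1/M)=-\alpha\,\psi_\pi(0).$$
This equals $-\alpha$ for the partition into singletons and zero for every other partition. So the law $Q_v$ of a training history is exactly
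$$Q_v=Q_0+\alpha\sum_{s>t}h^m_{v,s}\,U_m. \tag{12}$$
Here $Q_0$ is a probability measure that does not depend on $v$.

*Step 4: one query.* Condition on $X_0$. Then $v$ is uniform on a subcube with at most $m$ fixed coordinates. Put
$$\beta=2m/\sqrt D\le C\varepsilon^{(d-5)/2},$$
which is at most $1/64$ for small $\varepsilon$. In $L^2(U_m)$,
$$\langle h^m_{v,s},h^m_{v',s}\rangle=\binom ms\Bigl(\frac{\langle v,v'\rangle}D\Bigr)^s.$$

Fix $v$ in the subcube and let $v'$ be uniform on it. By Khintchine's inequality, $\langle v,v'\rangle/D$ has $L^s$ norm at most $m/D+\sqrt{s/D}\le2\sqrt{s/D}$. Since $s^{s/2}\le s!$, each row of the Gram matrix above has average absolute value at most $\beta^s$. The Gram matrix divided by the size of the subcube thus has top eigenvalue at most $\beta^s$. Consequently, for $|\varphi|\le1$,
$$\mathbb E_v\langle\varphi,h^m_{v,s}\rangle^2\le\beta^s.$$

The function $v\mapsto\langle\varphi,h^m_{v,s}\rangle$ is a polynomial of degree at most $s$ in the free signs. Hypercontractivity [25, Theorem 9.21] states that, for $p\ge2$, the $L^p$ norm of such a polynomial is at most $(p-1)^{s/2}$ times its $L^2$ norm. Take $p=\beta^{-1/2}/4\ge2$. By (12),
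$$\|Q_v\varphi-Q_0\varphi\|_{L^p(v)}\le\alpha\sum_{s>t}\bigl(\beta^{1/4}/2\bigr)^s\le\alpha\,\beta^{(t+1)/4}.$$
If $\tau\ge\beta^{(t+1)/4}$, Markov's inequality gives
$$\mathbb P_v\bigl(|Q_v\varphi-Q_0\varphi|>\tau\bigr)\le\alpha^p\le8^{-p}. \tag{13}$$

*Step 5: adaptive queries.* Consider an algorithm making at most $2^p$ queries of tolerance at least $\beta^{(t+1)/4}$. Let the oracle answer $Q_0\varphi$ whenever that answer is valid, and $Q_v\varphi$ otherwise.

Fix $X_0$ and the internal randomness, and run the algorithm with the answers $Q_0\varphi$. The resulting queries and output do not depend on $v$. By (13) and a union bound, this is the actual run for all but a fraction $4^{-p}\le\frac14$ of the subcube.

Pair each $v$ with the vector $\bar v$ obtained by flipping all free coordinates. For at least half of the pairs, both members produce this same output. By (10), $W(\theta_v,\theta_{\bar v})\ge\delta/2$. The error averaged over $v$ is therefore at least $\delta/8>\varepsilon$, so the algorithm is not $\varepsilon$-accurate.

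Finally, $m\le\varepsilon^{-5/2}$ implies $t+1\ge k/11$ for small $\varepsilon$. For $d\ge6$ and small $\varepsilon$, it follows that
$$\beta^{(t+1)/4}\le\varepsilon^{k(d-5)/100}\qquad\text{and}\qquad p\ge\varepsilon^{-1/5}.$$
This proves part 3. ∎
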